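# On the Limits of Surrogate Adversaries in Tabular Robust Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust policy optimization (ARPO) can stall at poor stationary policies even when the Bellman optimal policy is robust. Li et al. (2025a) blame the strongest adversary. Their bilevel objective, BARPO, replaces it by a KL surrogate and adds the clean return as guidance. We determine how far this remedy can go for finite intrinsic state-adversarial MDPs with tabular policies, unique optimal actions, and initial mass at least $m$ on every reachable state.

In this setting the comparison reverses. Sufficiently heavy guidance removes every spurious stationary policy of the strongest adversary. The KL surrogate can have arbitrarily many at every guidance weight, on instances where ARPO has none.

We then weaken the surrogate by attacking each training step with probability $p$. Fix $\varepsilon\in(0,1)$, and let the horizon $H$ and the ratio $\ln(1/m)/\ln H$ grow. With two actions, the largest rate at which guidance can always make all stationary policies $\varepsilon$-optimal in normalized robust return is
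$$p=\frac{1+o(1)}{H\min\{\ln(1/m),\ 2H\ln H\,\ln(1/\varepsilon)\}}.$$
With three or more actions it is $(1+o(1))/(H\ln(1/m))$. The lower bounds concern the bilevel objective itself, and not its approximation from clean rollouts.

## 1 Introduction

Small perturbations of an agent's observations can destroy its return (Zhang et al., 2020). In an intrinsic state-adversarial MDP (ISA-MDP), perturbations never change the optimal action. The Bellman optimal policy is then an optimal robust policy, or ORP (Li et al., 2025b). The remaining question is whether gradient methods can find it.

Li et al. (2025a) show that they may not. Standard policy optimization (SPO) ignores the adversary, while ARPO can stop at a first-order stationary policy (FOSP) of low value. In their two-state example, such a policy retains less than half of the value range and numerically attracts about a third of the initializations. They attribute these traps to the strength of the adversary. BARPO therefore trains against the observation that maximizes the KL divergence from the clean action distribution, and mixes in SPO as guidance. They leave the theory of the resulting landscape, and the best choice of surrogate, to future work.

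We show that the surrogate has a defect that the strongest adversary lacks: *it can help the agent*. A wrong action now may keep the agent away from a state where the same flaw in its policy would cost more. Correcting the flaw then lowers the training objective. The strongest adversary never helps in this way, because it may always leave the observation alone.

Under the assumptions of Section 2, our contributions are as follows.

- **Guidance repairs ARPO.** If the adversarial weight is below an explicit, instance-dependent bound, every FOSP against the strongest adversary is an ORP (Theorem 3.1).
- **Guidance does not repair BARPO.** Every polynomial that meets one necessary condition is, up to scale, the BARPO loss over the SPO-optimal policies of some instance. On that instance ARPO has no spurious FOSP, even without guidance (Theorem 3.2). At long horizons, BARPO can also turn almost perfectly robust policies into one with almost no robust return (Proposition 3.3).
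- **The safe strength of the surrogate has a sharp threshold.** We find the largest safe attack rate, with its leading constant, for long horizons and small coverage. The answer differs between two actions and three (Theorem 4.1).
- **Changing the divergence cannot help.** Every state-wise adversary that sees only the policy has spurious FOSPs on some instance under arbitrarily heavy guidance (Corollary 4.2). One value comparison per state removes them for the KL surrogate (Theorem 3.1).

The PPO implementation of Li et al. approximates their objective from clean rollouts. This corresponds to a vanishing attack rate, so our lower bounds do not contradict their experiments. They show that optimizing the stated objective more faithfully can be harmful.

## 2 Preliminaries and Notations

**ISA-MDP.** We consider a finite MDP $(\mathcal S,\mathcal A,r,\mathbb P,\gamma,\mu_0)$ with rewards in $[0,1]$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. Each state $s$ has a neighborhood $B(s)\subseteq\mathcal S$ that contains $s$. Throughout, we assume the following.

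1. Each state has a unique optimal action $a^*(s)$, and $a^*(o)=a^*(s)$ for all $o\in B(s)$.
2. The support of $\mu_0$ is closed under transitions. Its states are called *clean*. The instance has *coverage* $m>0$ if $\mu_0(s)\ge m$ for every clean $s$.
3. Policies are directly parameterized, so $\pi(s)$ is an arbitrary distribution over $\mathcal A$.

States that are not clean occur only as perturbed observations. We write $\pi^*$ for the policy that plays $a^*$ everywhere. The maximizers of the SPO objective $V^\pi(\mu_0)$ form the set
$$\Pi^\circ=\{\pi:\ \pi(s)=\pi^*(s)\text{ for every clean }s\}.$$

**Robust loss.** An adversary is a map with $\nu(s)\in B(s)$. Policies are always evaluated against the strongest adversary attacking every step:
$$\ell(\pi)=\frac1H\Big(V^*(\mu_0)-\min_\nu V^{\pi\circ\nu}(\mu_0)\Big)\in[0,1].$$
A policy is an ORP if $\ell(\pi)=0$. This holds exactly when $\pi$ plays $a^*$ throughout the neighborhood of every clean state.

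**Training objectives.** Let $p\in(0,1]$ be an attack rate and $\alpha\in(0,1]$ an adversarial weight. Define the executed policy and the outer objective by
$$\sigma(s)=(1-p)\,\pi(s)+p\,\pi(\nu(s)),\qquad J(\pi,\nu)=(1-\alpha)V^\pi(\mu_0)+\alpha V^\sigma(\mu_0).$$
We study two inner problems.

- The *strongest adversary* minimizes $V^\sigma(\mu_0)$.
- The *KL adversary* chooses $\nu(s)\in\arg\max_{o\in B(s)}\mathrm{KL}(\pi(s)\,\|\,\pi(o))$.

At $p=\alpha=1$, these give ARPO and BARPO. The guided objective $V^\pi+\kappa V^{\pi\circ\nu}$ corresponds to $p=1$ and $\alpha=\kappa/(1+\kappa)$. Small $\alpha$ means heavy guidance.

**FOSP.** A policy $\pi$ is a FOSP if, for every policy $\pi'$, some inner solution $\nu$ at $\pi$ satisfies
$$\langle\nabla_\pi J(\pi,\nu),\ \pi'-\pi\rangle\le0 .$$
The inner solution is held fixed under differentiation, as in Li et al. (2025a). The definition includes all fixed points of the projected gradient update. For the strongest adversary, it also includes all local maximizers of $\min_\nu J$. A FOSP is *spurious* if it is not an ORP.

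## 3 Spurious Stationary Policies Created by the Surrogate

### 3.1 Guidance Repairs the Strongest Adversary

Let $g$ be the smallest gap $V^*(s)-Q^*(s,a)$ over clean $s$ and $a\ne a^*(s)$. Set
$$\alpha_0=\frac{mg}{2H^3}.$$
We also consider a *filtered* KL adversary. It first finds a KL maximizer $o_s$ at each state. It then acts as the strongest adversary subject to $\nu(s)\in\{s,o_s\}$.

**Theorem 3.1 (Benign Landscape of Guided ARPO).** *In every ISA-MDP, for every $p\in(0,1]$ and $\alpha<\alpha_0$, each FOSP against the strongest adversary is an ORP. The same holds against the filtered KL adversary.*

The proof is in Appendix B. Guidance forces each FOSP into $\Pi^\circ$. There, an adversary that never helps leaves $a^*$ with a nonnegative advantage at every clean state. Moving toward $\pi^*$ is then an ascent direction at every policy that is not an ORP.

### 3.2 Guidance Does Not Repair the KL Surrogate

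Consider two actions and $n$ states that are not clean. Then $\Pi^\circ=\{\pi_x:x\in[0,1]^n\}$, where $x_i$ is the probability of the wrong action at the $i$-th such state. If each of these states lies in the neighborhood of a clean state, the loss of $\pi_x$ against the KL adversary at $p=1$ is at least $mg\max_i x_i$. So the loss must vanish at the origin and grow at least linearly away from it. For polynomials, this is the only restriction.

**Theorem 3.2 (Universality of BARPO Landscapes).** *Let $f$ be a polynomial with $f(0)=0$ and $f(x)\ge c_0\|x\|_1$ on $[0,1]^n$ for some $c_0>0$. For every $\gamma$, there are a two-action ISA-MDP and a constant $\lambda>0$ such that, for $p=1$ and every $\alpha\in(0,1]$:*

1. *The objective against the KL adversary at $\pi_x$ equals $V^*(\mu_0)-\alpha\lambda f(x)$. Every local minimizer $x\ne0$ of $f$ on the cube gives a spurious FOSP.*
2. *Every FOSP against the strongest adversary is an ORP.*

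The proof is in Appendix C.2. The passage from ARPO to BARPO can thus create any number of traps where there were none. The next example shows that BARPO's traps can also be deep and widely attracting.

**Proposition 3.3 (Training Can Destroy Robustness).** *For every $\eta\in(0,1/2)$ and every $\gamma$ close enough to $1$, there is a two-action ISA-MDP with $n=1$ such that:*

1. *$\ell(\pi_x)\le\eta$ for all $x\le1-\eta$, whereas $\ell(\pi_1)\ge1-\eta$.*
2. *For $p=1$, any $\alpha\in(0,1]$ and any constant step size, projected gradient ascent against the KL adversary moves every $\pi_x$ with $x\ge\eta$ to $\pi_1$ in finitely many steps, and stays there.*

The proof is in Appendix C.3. A fraction $1-2\eta$ of the SPO solutions start with robust loss at most $\eta$ and end with robust loss at least $1-\eta$.

## 4 A Sharp Threshold for Modulating Adversary Strength

### 4.1 The Largest Safe Attack Rate

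Since lowering $\alpha$ does not suffice, we now lower the attack rate. Define
$$\Lambda=\begin{cases}H\min\{\ln(1/m),\ 2H\ln H\,\ln(1/\varepsilon)\},&|\mathcal A|=2,\\ H\ln(1/m),&|\mathcal A|\ge3.\end{cases}$$

**Theorem 4.1 (Safe Attack Rate of the KL Surrogate).** *For all $\varepsilon,\eta\in(0,1)$ there is a constant $C$ such that the following holds for $H\ge C$ and $m\le H^{-C}$. Consider the ISA-MDPs with a given number of actions, horizon $H$ and coverage $m$, trained against the KL adversary.*

1. *If $p\le(1-\eta)/\Lambda$, then in every such instance and for every $\alpha<\alpha_0$, every FOSP has $\ell(\pi)\le\varepsilon$.*
2. *If $(1+\eta)/\Lambda\le p\le1$, then some such instance has a policy with $\ell(\pi)>\varepsilon$ that is a FOSP for every $\alpha\in(0,1]$. With two actions, this policy is a strict local maximizer of the bilevel objective for every $\alpha<1$.*

Appendix D gives the proof, along with a non-asymptotic form of the first part.

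The two terms of $\Lambda$ have different origins. At rate $p$, an early error can outweigh a later one only along paths of about $1/p$ steps. Such paths have discounted weight about $e^{-1/(pH)}$. If coverage exceeds this weight, no trap survives. This gives the first term.

Otherwise a trap exists, and its training loss is tiny. It can nevertheless conceal a failure that requires $j$ consecutive errors. That failure has probability $p^j$ in training and costs $\gamma^j$ under full attack. Solving $\gamma^j=\varepsilon$ and $p^j=e^{-1/(pH)}$ gives the second term. With a third action, a harmless perturbation can mask a disastrous one altogether, so the second term disappears.

In particular, attacking about once per horizon is far too often when coverage is poor. With two actions and fixed $\varepsilon$, a guarantee independent of coverage allows only one attack per $\Theta(H\ln H)$ horizons. With three actions, no positive rate gives such a guarantee.

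### 4.2 Other Surrogates and Clean Rollouts

Call an adversary *value-blind* if it draws $\nu(s)$ from a distribution determined by $\pi(s)$ and the action distributions at the other neighbors, using the same rule at all states of all instances. This covers every divergence, randomized rules, and attack rates that depend on the local discrepancy. The executed policy is $\sigma(s)=\mathbb E\,\pi(\nu(s))$, and FOSPs are defined with the distribution of $\nu$ held fixed.

**Corollary 4.2 (No Value-Blind Adversary Is Benign).** *For every value-blind adversary and every $\gamma$, some two-action ISA-MDP has a policy that is a spurious FOSP for all $\alpha<\alpha_0$.*

The proof is in Appendix D.3. By Theorem 3.1, comparing the proposed attack with no attack is enough to escape this conclusion.

**Clean rollouts.** BAR-PPO collects trajectories without attack and perturbs states only inside its loss. Ignoring clipping, entropy and baselines, its gradient at a non-clean observation $o$ is proportional to $\sum_{s:\nu(s)=o}d^\pi(s)Q^\pi(s,\cdot)$, where $d^\pi$ is the discounted occupancy. This is the limit of $p^{-1}\nabla_{\pi(o)}V^\sigma(\mu_0)$ as $p\to0$. In this sense the implementation and the stated objective lie on opposite sides of the threshold.

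## 5 Conclusion

In tabular ISA-MDPs, the strength of the adversary does not by itself explain spurious stationary policies. Heavy guidance removes all of them for the strongest adversary, but cannot do so for any value-blind one. The KL surrogate becomes safe in the worst case only when it attacks rarely, and Theorem 4.1 gives the required rate to first order.

## A Related Work

**Observation attacks.** The closest work is Li et al. (2025a), from which we take ARPO, BARPO and guidance. Their counterexample concerns unguided ARPO, and they give no bound on the quality of BARPO's stationary policies. The KL attack is due to Zhang et al. (2020). Sun et al. (2022) show that such heuristics can be suboptimal as attacks. We study the landscape that they induce in training.

**Adversary strength.** Attacking with a fixed probability appears in Behzadan and Munir (2017) and, for actions, in Tessler et al. (2019). Schott et al. (2026) adapt the attack magnitude so that part of the return remains achievable. We know of no earlier threshold on the attack rate for the quality of stationary policies.

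**Policy optimization landscapes.** Our positive results build on the coverage arguments of Kakade and Langford (2002) and Agarwal et al. (2021). Bhandari and Russo (2019, Example 1) show that sharing one parameter between states can create a bad local optimum, even when the optimal policy is representable. Our traps use this mechanism, with the sharing imposed by the adversary. Y. Li (2025) and Kitamura et al. (2026) give spurious optima under uncertain transitions, where the worst-case adversary is itself the cause.

**Encoding polynomials.** Müller and Montúfar (2022) and Anderson and Montúfar (2026) describe the algebraic geometry of memoryless policies in POMDPs. Realizing polynomials by chains of coin flips is an idea from Mossel and Peres (2005) and Chonev (2019). Theorem 3.2 uses it while also enforcing the ISA condition, coverage and a benign ARPO landscape.

## B Analysis of Guidance

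### B.1 Preparations

Functions and maximum norms are taken over clean states. For an executed policy $\sigma$, let $d^\sigma(s)=\sum_t\gamma^t\Pr(s_t=s)$. Then $d^\sigma\ge m$ and $\sum_sd^\sigma(s)=H$. We extend $Q$-functions linearly to action distributions and define
$$\Delta=V^*-V^\sigma,\qquad c(s)=V^*(s)-Q^*(s,\sigma(s)),\qquad A(s)=Q^\sigma(s,a^*(s))-V^\sigma(s).$$
Both $\Delta$ and $c$ are nonnegative. Let $P^\sigma$ and $P^*$ be the transition matrices of $\sigma$ and $\pi^*$. The Bellman equations give
$$\Delta=c+\gamma P^\sigma\Delta,\qquad A=\Delta-\gamma P^*\Delta,\qquad R:=\Delta(\mu_0)=\sum_sd^\sigma(s)c(s).\tag{1}$$
In particular, $A(s)\ge\|\Delta\|_\infty/H$ at any state that maximizes $\Delta$.

By the policy gradient theorem (Sutton et al., 2000), the derivative of $V^\sigma(\mu_0)$ in a feasible direction $v$ is $\sum_{s,a}d^\sigma(s)v(s,a)Q^\sigma(s,a)$. Since $\pi^*\circ\nu=\pi^*$, moving $\pi$ toward $\pi^*$ moves $\sigma$ toward $\pi^*$. Hence, if $\pi\in\Pi^\circ$ or $\alpha=1$,
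$$\langle\nabla_\pi J(\pi,\nu),\pi^*-\pi\rangle=\alpha\sum_sd^\sigma(s)A(s).\tag{2}$$

For $\pi\in\Pi^\circ$ and clean $s$, we have $\mathrm{KL}(\pi(s)\|\pi(o))=-\ln\pi(a^*(s)\mid o)$. The KL adversary therefore picks a neighbor with the largest error probability.

**Lemma B.1.** *If $\alpha<\alpha_0$, every FOSP lies in $\Pi^\circ$, whatever the inner problem.*

*Proof.* Since $g\le H$, we have $\alpha<1/2$. Suppose $\pi\notin\Pi^\circ$. Apply (1) with $\sigma=\pi$, and let $s$ maximize $\Delta$, with maximum $M>0$.

Since $A(s)\ge M/H$, some action $a\ne a^*(s)$ in the support of $\pi(s)$ satisfies
$$Q^\pi(s,a^*(s))-Q^\pi(s,a)\ge M/H.$$
This difference is also at least $g-\gamma M$. Using the first bound if $M\ge g$ and the second otherwise, it is at least $g/H$.

Move probability from $a$ to $a^*(s)$ at $s$ at unit rate. Then $V^\pi(\mu_0)$ increases at rate at least $mg/H$. For every $\nu$, the value $V^\sigma(\mu_0)$ decreases at rate at most $H^2$. So $J(\cdot,\nu)$ increases at rate at least $mg/(2H)-\alpha H^2>0$, and $\pi$ is not a FOSP. ∎

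### B.2 Proof of Theorem 3.1

Let $\pi$ be a FOSP. By Lemma B.1, $\pi\in\Pi^\circ$. Choose an inner solution for which (2) is nonpositive.

The adversary faces a finite MDP whose actions are observations. Since $\mu_0$ is positive on all clean states, a strongest adversary is optimal from each of them. Thus
$$V^\sigma(s)=\min_{o\in B(s)}Q^\sigma\big(s,(1-p)\pi(s)+p\pi(o)\big).\tag{3}$$
Taking $o=s$ gives $A\ge0$. Therefore (2) is at least $\alpha m\|\Delta\|_\infty/H$, which forces $\Delta=0$. If $\pi$ erred at some $o\in B(s)$, showing $o$ at $s$ would cause a positive loss by (1). Hence $\pi$ is an ORP.

For the filtered adversary, the same argument with $\{s,o_s\}$ in place of $B(s)$ shows that $\pi$ does not err at $o_s$. Since $o_s$ has the largest error probability in $B(s)$, the policy is again an ORP. ∎

## C Analysis of Path ISA-MDPs

### C.1 Construction

The actions are $0$ and $1$. There are absorbing states $\top$ and $\bot$, and absorbing *hubs* $h_1,\dots,h_n$. These states have singleton neighborhoods. Hubs have zero initial mass, and all other states are clean.

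A *letter* is a pair $(o,b)$ of a state and an action. A *word* is a sequence $w=(o_1,b_1)\cdots(o_L,b_L)$ with $b_L=1$. Each word in a finite list contributes a path of new states $w_1,\dots,w_L$, with *root* $w_1$, as follows.

- The neighborhood of $w_t$ is $\{w_t,o_t\}$.
- Action $b_t$ leads to $w_{t+1}$, or to $\bot$ if $t=L$.
- The other action leads to $\top$.

When there is one hub and all letters of a word use it, we write only the actions, as in $0^k1^j$. For a parameter $\delta\in(0,1)$, the reward is
$$r(s,a)=(1-\delta)\mathbf 1[s\ne\bot]+\delta\,\mathbf 1[a=0].$$

Every word ends in $1$, so always playing $0$ never enters $\bot$ from another state. Hence $0$ is the unique optimal action everywhere and $g=\delta$. The construction is therefore an ISA-MDP.

Write $e_s=\sigma(1\mid s)$. Separating the two parts of the reward gives
$$\frac RH=(1-\delta)F+\delta E,\qquad F=\sum_w\sum_{t=1}^{L}\mu_0(w_t)\gamma^{L-t+1}\prod_{v=t}^L\sigma(b_v\mid w_v),\qquad E=\frac1H\sum_sd^\sigma(s)e_s.\tag{4}$$
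For given $\mu_0$, both $F$ and $E$ are polynomials in $e$ that do not depend on $\delta$. Both are linear in $\mu_0$.

Let $\nu^\circ(w_t)=o_t$. This is a KL inner solution at every policy, and all KL inner solutions yield the same $\sigma$. The bilevel objective is thus the polynomial $J(\cdot,\nu^\circ)$.

### C.2 Proof of Theorem 3.2

**Step 1: a positive decomposition.** Write $f=\sum_ix_if_i$ with polynomials $f_i$. Then $f_i(0)=\partial_if(0)\ge c_0$. Let $u=\frac1n\sum_ix_i$, and for an integer $M\ge1$ put
$$q_i=(1-u)^Mf_i+\frac fn\sum_{t<M}(1-u)^t.$$
Then $\sum_ix_iq_i=f$.

Choose $u_0\in(0,1)$ such that all $f_i$ are positive where $u\le u_0$. There $q_i>0$ for every $M$. Where $u\ge u_0$, the second term is at least $c_0u_0$, and the first tends to zero uniformly in $x$ as $M$ grows. So for large $M$, all $q_i$ are positive on the cube.

For $j\in\{0,\dots,N\}^n$, let $\beta_j(x)=\prod_lx_l^{j_l}(1-x_l)^{N-j_l}$. These form a basis of the space $\mathcal P_N$ of polynomials of degree at most $N$ in each variable.

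For large $N$, every $q_i$ has strictly positive coefficients in this basis, by Bernstein's classical argument. Indeed, the coefficient of $\beta_j\prod_l\binom N{j_l}$ in a monomial $x^a$ is $\prod_l\binom{j_l}{a_l}/\binom N{a_l}=(j/N)^a+O(1/N)$, uniformly in $j$. The corresponding coefficient of $q_i$ is thus $q_i(j/N)+O(1/N)$.

**Step 2: exact realization.** For each pair $(i,j)$, form a word of length $L=nN+1$. For each $l$ it contains $j_l$ letters $(h_l,1)$ and $N-j_l$ letters $(h_l,0)$, and it then ends with $(h_i,1)$. Give its root an unnormalized initial weight $z_{ij}$. Give every other clean state weight $\delta$.

Evaluate (4) at $\pi_x$ and $\nu^\circ$. Each term of $F$ contains the variable of its last letter. Each nonzero term of $E$ contains a factor $e_s$, which is a hub variable. After that factor is removed, only products over some of the first $L-1$ letters remain. Hence
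$$(1-\delta)F+\delta E=\sum_ix_i\Phi_i(x),\qquad\Phi_i\in\mathcal P_N.$$
The map $z\mapsto(\Phi_i)_i$ is affine and depends continuously on $\delta$.

At $\delta=0$ we have $\Phi_i=\gamma^L\sum_jz_{ij}\beta_j$. The map is then a bijection onto $\mathcal P_N^n$, and the solution of $\Phi=q$ is strictly positive by Step 1. Both properties persist for small $\delta>0$. Fix such a $\delta$ and its solution $z$.

**Step 3: an anchor.** Add a clean state, the *anchor*, with a singleton neighborhood and the same reward rule. Action $0$ leads from it to $\top$, and action $1$ leads to $\bot$. Add the anchor to the neighborhood of every path state. This preserves the ISA condition.

Give the anchor initial mass $\omega<1$, where
$$\omega\gamma(1-\delta)>(1-\omega)L.$$
Rescale the other weights to have total $1-\omega$.

**Proof of part 1.** At $\pi_x$, the anchor plays $0$ and incurs no loss. The map $\nu^\circ$ is still a KL inner solution, and all inner solutions give the same $\sigma$. Step 2 gives the stated formula.

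Let $x$ be a local minimizer of $f$, and hold $\nu^\circ$ fixed. The term $V^\pi$ is globally maximized at $\pi_x$. The term $V^\sigma$ depends only on the policy at the hubs, $\top$, $\bot$ and the anchor. No feasible change at the hubs has positive derivative. At the other three states, action $0$ has the larger $Q^\sigma$-value. So $\pi_x$ is a FOSP, and it is spurious if $x\neq0$.

**Proof of part 2.** Let $\pi$ be a FOSP against the strongest adversary. The states $\top$ and $\bot$ are absorbing and lie in no other neighborhood. Correcting an error at either strictly increases $J$, so $\pi$ plays $0$ at both.

Now move probability to action $0$ at the anchor at unit rate. Visits to the anchor contribute at least $\omega\gamma(1-\delta)H$ to the derivative of each of $V^\pi$ and $V^\sigma$. Path states have total occupancy at most $(1-\omega)L$, so they contribute at least $-(1-\omega)LH$. The sum is positive for every $\nu$. Hence $\pi$ plays $0$ at the anchor.

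The neighborhood of every clean state now contains an observation at which $\pi$ plays $0$. By (3) with $p=1$, every strongest adversary has $A\ge0$.

Suppose $\alpha<1$ and $\pi$ errs on some path. Let $s$ be the last state of that path at which it errs. Then $Q^\pi(s,\cdot)=Q^*(s,\cdot)$, so moving $\pi(s)$ toward $\pi^*(s)$ strictly increases $V^\pi$. This changes $V^\sigma$ only if $\nu(s)=s$, and then at rate $d^\sigma(s)A(s)\ge0$. That contradicts stationarity.

Thus $\pi\in\Pi^\circ$ or $\alpha=1$, and (2) applies. Its value is at least $\alpha m\|\Delta\|_\infty/H$ for every strongest adversary. Hence $\Delta=0$ and $\pi$ is an ORP. ∎

### C.3 Proof of Proposition 3.3

Put $\theta=\eta/4$. Choose $T$, then $j$, and then $\gamma$ so that
$$(T+1)(1-\eta)^T\le\tfrac12,\qquad j4^{1-j}<\frac\theta{4T},\qquad(1-\eta)^j\le\theta,\qquad\gamma^{T+1}\ge\tfrac12,\qquad\gamma^{2j}\ge1-\theta.$$
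Use the words $0^k1$ for $1\le k\le T$, with root masses $\theta\gamma^{T-k}/T$. Give the remaining mass $\zeta\ge1-\theta$ to the root of $0^j1^j$.

First consider the limiting case in which $\delta=0$ and the other states have no mass. Against $\nu^\circ$,
$$F(x)=\frac{\theta\gamma^{T+1}}T\big[(1-x)-(1-x)^{T+1}\big]+\zeta\gamma^{2j}\big(x(1-x)\big)^j.$$
On $[\eta,1]$, this gives $F'(x)\le-\theta/(4T)+j4^{1-j}<0$.

Any adversary completes $0^j1^j$ with probability at most $x^j$. So $\ell(\pi_x)\le2\theta=\eta/2$ for $x\le1-\eta$. At $x=1$, an adversary completes this word surely by showing the true state at each $0$ and the hub at each $1$. So $\ell(\pi_1)\ge(1-\theta)^2\ge1-\eta/2$.

Now take $\delta>0$ small, and mix a small multiple of the uniform distribution on non-hub states into $\mu_0$. The losses and their derivatives change by uniformly small amounts. Part 1 follows, and $\partial J/\partial x$ stays above a positive constant on $[\eta,1]$.

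At $\pi_x$, the derivative of $J(\cdot,\nu^\circ)$ in each clean error probability is nonpositive, as in Appendix C.2. Projection therefore keeps these probabilities at zero. Each step increases $x$ by at least a fixed amount until it reaches $1$, where it remains. ∎

## D Analysis of the Attack Rate

### D.1 The Upper Bound

**Lemma D.1.** *Let $p\le1/2$, and let $\pi\in\Pi^\circ$ be a spurious FOSP against the KL adversary. Then*
$$m\le e^{2-1/(pH)}.$$
*With two actions, every integer $j\ge1$ also satisfies*
$$\ell(\pi)\le\gamma^j+p^{-j}e^{2-1/(pH)}.$$

*Proof.* Choose an inner solution $\nu$ for which (2) is nonpositive. It selects the largest error in each neighborhood and $\pi$ is not an ORP, so $R>0$.

Since $\sigma(a^*(s)\mid s)\ge1-p$ and $\Delta\ge0$, equation (1) gives $\Delta\ge c+(1-p)\gamma P^*\Delta$. Hence $(1-p)A\ge c-p\Delta$. Summing against $d^\sigma$ yields
$$R\le p\sum_{t\ge0}\gamma^t\,\mathbb E\,\Delta(s_t).$$
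The $t$-th summand is at most $\gamma^t\|\Delta\|_\infty$. It is also a tail of the nonnegative series $R=\sum_v\gamma^v\,\mathbb E\,c(s_v)$, so it is at most $R$.

Let $u=R/\|\Delta\|_\infty$, so that $\max\{m,R/H\}\le u\le1$. Splitting the sum at $t=\lceil H\ln(1/u)\rceil$ gives
$$\frac1p\le\sum_{t\ge0}\min\{1,\gamma^t/u\}\le\lceil H\ln(1/u)\rceil+H\le H\big(\ln(1/u)+2\big).$$
Thus $u\le e^{2-1/(pH)}$, which proves the first claim.

With two actions, every adversary $\nu'$ satisfies $\pi(a\mid\nu'(s))\le\sigma(a\mid s)/p$. For the wrong action, this holds because $\nu$ maximizes the error. For the optimal action, it holds because $(1-p)/p\ge1$.

Each sequence of $j$ state-action pairs is therefore at most $p^{-j}$ times as likely under $\pi\circ\nu'$ as under $\sigma$. By (1), the loss of $\pi\circ\nu'$ is the expected discounted sum of the nonnegative gaps $V^*(s_t)-Q^*(s_t,a_t)$. The first $j$ terms contribute at most $p^{-j}R$, and the rest contribute at most $\gamma^jH$. Dividing by $H$ proves the second claim. ∎

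**Proof of Theorem 4.1, part 1.** For large $C$ we have $p\le1/2$. By Lemma B.1, every FOSP lies in $\Pi^\circ$.

If $\Lambda=H\ln(1/m)$, then $1/(pH)\ge(1+\eta)\ln(1/m)>\ln(1/m)+2$ for large $C$. Lemma D.1 excludes all spurious FOSPs.

Otherwise there are two actions and $p\le p_-:=(1-\eta)/(2H^2\ln H\ln(1/\varepsilon))$. Take $j=\lceil(1+\eta/2)H\ln(1/\varepsilon)\rceil$. As $H\to\infty$,
$$jHp_-\ln(1/p_-)\to(1+\eta/2)(1-\eta)\le1-\eta/2.$$
The function $p\ln(1/p)$ increases on $(0,1/e)$. So $j\ln(1/p)\le(1-\eta/3)/(pH)$ for large $H$. For every spurious FOSP, Lemma D.1 gives
$$\ell(\pi)\le\varepsilon^{1+\eta/2}+\exp\Big(2-\frac\eta{3p_-H}\Big).$$
The last term tends to zero, so $\ell(\pi)\le\varepsilon$ for large $H$. ∎

### D.2 The Lower Bound

**The lure.** Let $T=\lfloor1/p+1/2\rfloor\ge1$. At a common error probability $z$, the word $0^T1$ is completed with probability $z(1-z)^T$. We claim that
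$$\frac{d}{dz}\,z(1-z)^T\Big|_{z=p}=(1-p)^{T-1}\big(1-(T+1)p\big)\le-\frac p{12}.\tag{5}$$
Indeed, $(T+1)p-1\ge p/2$. If $p>2/3$, then $T=1$ and the first factor is $1$. Otherwise that factor is at least $(1-p)^{1/p}\ge3^{-3/2}>1/6$.

For $\gamma\ge1/2$, we also have $\gamma^{T+1}\ge\gamma^{1/p}/3$.

**The two-action instance.** Let
$$k=\lceil\sqrt H\rceil,\qquad j=\lfloor(1-\eta/8)H\ln(1/\varepsilon)\rfloor.$$
Use one hub $h$, the lure $0^T1$, and the *cliff* $0^k1^j$. Call their $N=T+1+k+j$ states *main*. For each main state $s$, add a one-letter word $(s,1)$, its *guard*. The guard penalizes any error at $s$, which will make the trap work for every $\alpha$.

Assign initial mass as follows.

- Every clean state receives $m$.
- Every guard receives a further $\omega=1/(NH)$.
- The root of the lure receives a further $\theta=p\omega/8$.
- The root of the cliff receives the remainder.

Put $\chi=p^{j-1}(1-p)^{k-1}$. We verify below that, for large $C$,
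$$N\chi+N^2m<\frac{\theta p\gamma^{1/p}}{36}.\tag{6}$$
In particular, the masses $m$ sum to at most $2\theta$. The remainder is therefore at least $1-2/H$.

**Stationarity.** Consider the policy $\pi_1$, which plays $1$ at the hub and $0$ elsewhere. Against $\nu^\circ$, every main state has $e_s=p$, and every other clean state has $e_s=0$.

For a main state $s$, consider the contributions to $\partial F/\partial e_s$ in (4). In absolute value, the extra mass at the lure contributes at most $\theta$, the extra mass at the cliff at most $\chi$, and the masses $m$ at most $Nm$.

The hub error $x$ enters each main $e_s$ with coefficient $p$. By (5) and (6),
$$\frac{\partial F}{\partial x}\le p\Big(-\frac{\theta p\gamma^{1/p}}{36}+N\chi+N^2m\Big)<0.$$
The error $y_s=\pi(1\mid s)$ at a main state enters $e_s$ with coefficient $1-p$. It enters the error of its guard with coefficient $p$. Hence
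$$\frac{\partial F}{\partial y_s}\ge p\omega\gamma-\theta-\chi-Nm\ge4\theta-2\theta>0.$$
Choose $\delta\le1/H$ so small that these strict signs also hold for $(1-\delta)F+\delta E$.

At the guards, $\top$ and $\bot$, action $1$ has the smaller $Q^\sigma$-value, and these states lie in no other neighborhood. Errors there cannot increase $V^\sigma$ to first order. Finally, $V^\pi$ does not depend on $x$, and its derivative in each clean error probability is at most $-m\delta$.

The policy $\pi_1$ is a vertex of the cube of error probabilities. We have shown that all inward partial derivatives of $J(\cdot,\nu^\circ)$ there are nonpositive, and that all are negative if $\alpha<1$. So $\pi_1$ is a FOSP for every $\alpha$, and a strict local maximizer for $\alpha<1$.

**Robust loss.** Under full attack, an adversary completes the cliff surely by showing the true state at each $0$ and the hub at each $1$. Thus
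$$\ell(\pi_1)\ge(1-1/H)(1-2/H)\gamma^{k+j}.$$
The right side tends to $\varepsilon^{1-\eta/8}>\varepsilon$ as $H\to\infty$.

**Verification of (6).** Put $X=H/p$ and $K=1/(p(H-1))$, so that $\gamma^{1/p}\ge e^{-K}$. For large $H$ we have $N\le X^2$, and hence $576N^3H/p^2\le X^8$. Since $\theta p/36=p^2/(288NH)$, it suffices to prove
$$X^8e^K\max\{m,\chi\}<1.$$

For the term $m$, write $M=\ln(1/m)\ge C\ln H$. The hypothesis gives $p\ge(1+\eta)/(HM)$. So $X\le H^2M$, and $K\le(1-\eta/3)M$ for large $H$. For large $C$, it follows that
$$\ln(X^8e^Km)\le16\ln H+8\ln M-\eta M/3<0.$$

For the term $\chi$, first suppose $p\ge1/H$. Then $X\le H^2$ and $K\le2$. Also $\chi\le2^{1-k}$, since $j\ge k$ for large $H$. The inequality follows from $k\ge\sqrt H$.

Now suppose $p<1/H$. Then $X^8\chi\le p^{j-17}$, so it suffices that
$$(j-17)(H-1)\,p\ln(1/p)>1.$$
The hypothesis gives $p\ge p_+:=(1+\eta)/(2H^2\ln H\ln(1/\varepsilon))$, and the left side increases with $p$ in this range. At $p_+$ it tends to $(1-\eta/8)(1+\eta)>1$. This proves (6), and with it part 2 for two actions.

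**Three or more actions.** Delete the cliff and its guards, so that $N=T+1$, and set $\chi=0$. Define $\omega$ and $\theta$ by the same formulas. Inequality (6) still holds, because the estimate for $m$ used only $p\ge(1+\eta)/(H\ln(1/m))$.

Let every new action duplicate action $1$ at the existing states. Add a second hub $h'$ and a clean state $s_0$ with $B(s_0)=\{s_0,h,h'\}$. Give $s_0$ the remaining mass, which is at least $1-2/H$. At $s_0$, action $2$ leads to $\bot$ and every other action leads to $\top$. The reward rule is unchanged, so $0$ is still the unique optimal action everywhere.

Let $\pi$ play $0$ at clean states and $1$ at $h$. At $h'$, let it play $0$ with probability $1/H$ and $2$ otherwise. The divergences from $\pi(s_0)$ are $\infty$ at $h$ and $\ln H$ at $h'$. The KL adversary therefore shows $h$ at $s_0$, and we take $\nu^\circ$ elsewhere.

With this inner solution fixed, (4) holds with $e_s=1-\sigma(0\mid s)$ as the probability of each letter $1$. The function $F$ gains the term $\gamma\mu_0(s_0)\sigma(2\mid s_0)$, which is zero at $\pi$ and can only increase. The earlier strict signs persist for small $\delta\le1/H$.

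It remains to check the new directions. Changes at $h'$ have no effect. Errors at $s_0$ lower the objective. Moving mass at $h$ from action $1$ to another nonzero action leaves every $e_s$ unchanged, so it cannot raise the objective. Hence $\pi$ is a FOSP for every $\alpha$.

An adversary that shows $h'$ at $s_0$ gives $\ell(\pi)\ge\gamma(1-1/H)^2(1-2/H)$, which exceeds $\varepsilon$ for large $H$. This completes the proof of Theorem 4.1. ∎

### D.3 Proof of Corollary 4.2

Let $q$ be the probability that the rule shows $o$ when $B(s)=\{s,o\}$ and the policy plays $0$ at $s$ and $1$ at $o$. Take a path ISA-MDP with one hub and one word, and consider $\pi_1$, which is not an ORP. With the adversary's distribution held fixed, the objective is $J(\cdot,\nu^\circ)$ at attack rate $q$.

For $\alpha<\alpha_0$, its derivative in each clean error probability is at most $-(1-\alpha)m\delta+\alpha H^2<0$.

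If $q=0$, the objective does not depend on the hub, so $\pi_1$ is a FOSP for any word. If $q>0$, use the word $0^T1$ with $T=\lfloor1/q+1/2\rfloor$. Put almost all initial mass on its root and take $\delta$ small. By (4) and (5), decreasing the hub error strictly lowers the objective. So $\pi_1$ is again a FOSP. ∎

## E Limitations and Future Work

The positive results concern exact stationary points of tabular policies and give no convergence rate. The weight $\alpha_0$ depends on the gap and the coverage, and it can be far smaller than the weights used in practice.

The negative results are worst-case constructions. They use perturbed observations that clean trajectories never visit and that several clean states share. They do not show that such traps occur in standard benchmarks. Corollary 4.2 also leaves open adversaries that ignore values but coordinate their attacks across states.

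Theorem 4.1 is sharp only when $m\le H^{-C}$, although Lemma D.1 holds for all $m$ and $H$. The threshold at larger coverage, and its analogue under function approximation, remain open.
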